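\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ro}{\mathrm{RO}}
\newcommand{\rz}{\mathrm{RZ}}
\newcommand{\ru}{\mathrm{RU}}
\newcommand{\rd}{\mathrm{RD}}
\newcommand{\rne}{\mathrm{RNE}}
\newcommand{\rna}{\mathrm{RNA}}
\DeclareMathOperator{\ufp}{ufp}
\DeclareMathOperator{\ulp}{ulp}
\DeclareMathOperator{\fpred}{pred}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\NearAdd}{NearAdd}
\DeclareMathOperator{\Gate}{Gate}
\DeclareMathOperator{\Bound}{Bound}
\DeclareMathOperator{\Short}{Short}
\DeclareMathOperator{\Sel}{Sel}
\newcommand{\step}[1]{\par\smallskip\noindent{\bfseries\boldmath #1}}

\title{Branchless but Error-Free: TwoSum and Correctly Rounded Binary Sums
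from Round-to-Odd or Directed Additions Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that an error-free transformation of addition needs neither
round-to-nearest, nor comparisons, nor conditions on the operands. We work in
binary floating-point arithmetic of precision $p\ge4$ without overflow. Under
round-to-odd, a fixed sequence of 11 additions and subtractions turns any
$a,b$ into $s,t$ with $s+t=a+b$ and $|t|\le 6\cdot2^{-p}|a+b|$. Under each of
the three directed modes, one sequence of 44 does so with $s$ nearest to $a+b$.
No such sequence exists if every operation may round up or down at will. We
then show that, in these four modes, comparisons can be replaced by $O(p)$
additions each, provided that the computed function has the sign symmetry of
the mode. As a consequence, for fixed $p$ and unbounded exponents,
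$\Theta(n\log n)$ additions are necessary and sufficient to compute, without
branches, the sum of $n$ numbers correctly rounded in the working mode or to
nearest. In the same model, round-to-nearest-even additions are known to be
unable to round even three-term sums correctly.
\end{abstract}

\section{Introduction}

An \emph{error-free transformation} (EFT) of addition rewrites two
floating-point numbers $a,b$ as a leading term $s$ and a smaller correction
$t$ such that $s+t=a+b$. The standard example is the TwoSum algorithm of
M{\o}ller and Knuth~\cite{moller,knuth}, in which $\oplus$ and $\ominus$ are
rounded addition and subtraction.
\[
\boxed{\begin{aligned}
&\textbf{TwoSum}(a,b):\\
&\quad s=a\oplus b\\
&\quad a'=s\ominus b,\qquad b'=s\ominus a'\\
&\quad t=(a\ominus a')\oplus(b\ominus b')\\
&\quad\textbf{return } s,t
\end{aligned}}
\]
Under round-to-nearest, TwoSum is exact for all operands, barring overflow, and
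it contains no test. These two features allow it to be composed freely in
compensated and extended-precision algorithms~\cite{oro,zhang}.

The picture is different under round-toward-zero ($\rz$), round-up ($\ru$),
round-down ($\rd$), and round-to-odd ($\ro$). In these modes an arbitrarily
small $b$ can move $a\oplus b$ to a neighbor of $a$, and the error is then not
representable. One remedy is to compare and branch~\cite{priest}. Another is to
restrict the operands. Park, Lim, and Nagarakatte~\cite{pln} take the second
route for Dekker's FastTwoSum~\cite{dekker}. Their conditions admit exponent
differences up to $2p-1$ under every faithful rounding, and arbitrary
differences under $\ro$ when the larger operand has an odd significand. They
point to advanced EFTs outside round-to-nearest, including correctly rounded
summation, as the eventual goal. This raises a basic question: in these modes,
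how much can be done for \emph{all} operands by additions alone?

This paper answers that question for binary arithmetic without overflow.
Table~\ref{tab:results} summarizes the results.
\begin{itemize}
\item Unconditional EFTs exist. They take 11 additions under $\ro$ ($p\ge2$,
Theorem~\ref{thm:odd}) and 44 under the directed modes ($p\ge3$,
Theorem~\ref{thm:dir}). They use no constants and do not depend on the
precision. The leading term is in general not $a\oplus b$, and it cannot be.
\item Faithfulness alone is not enough. No sequence of additions is an
unconditional EFT if each operation may round either way
(Theorem~\ref{thm:impossible}).
\item For $p\ge3$, each comparison in a loop-free program of additions and
comparisons can be replaced by $O(p)$ additions, after $O(p)$ additions per
input (Theorem~\ref{thm:branch}). Under $\rz$ and $\ro$ the computed function
must satisfy $f(-\mathbf x)=-f(\mathbf x)$, a condition that is also necessary.
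\item For fixed $p\ge3$ and unbounded exponents, the sum of $n$ numbers,
correctly rounded in the working mode or to nearest, takes $\Theta(n\log n)$
additions (Theorem~\ref{thm:sum}). For rounding in the working mode, a single
program of $O(n^3)$ additions serves all precisions $p\ge2\log_2(n+1)+14$
(Theorem~\ref{thm:uniform}).
\end{itemize}
The last item contrasts with a theorem of Kornerup, Lef\`evre, Louvet, and
Muller~\cite{kllm}: with unbounded exponents, no branch-free sequence of
round-to-nearest-even ($\rne$) additions returns $\rne(x_1+\dots+x_n)$ for
$n\ge3$. Additions in any one of $\ro$, $\rz$, $\ru$, $\rd$ can return it. The
sensitivity to tiny operands that breaks TwoSum is what makes this possible.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Rounding of the additions & Unconditional EFT & Correctly rounded sum, $n\ge3$\\
\midrule
$\rne$ & 6 additions~\cite{moller,knuth} & impossible~\cite{kllm}\\
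$\ro$ & 11 additions & $\Theta(n\log n)$ additions\\
$\rz$ & 30 additions & $\Theta(n\log n)$ additions\\
$\ru$ or $\rd$ & 44 additions & $\Theta(n\log n)$ additions\\
arbitrary faithful, stochastic & impossible & \\
\bottomrule
\end{tabular}
\caption{Branch-free addition programs for fixed $p\ge4$ and unbounded
exponents. The EFT counts are upper bounds. Entries without a citation are
proved here.}
\label{tab:results}
\end{table}

\section{Background}

\subsection{Definitions}

Let $p\ge2$, $u=2^{-p}$, and $\F=\{M\cdot2^E: M,E\in\Z,\ |M|<2^p\}$. We call
the elements of $\F$ \emph{floats} and ignore the sign of zero. For real
$r\ne0$, let $\ufp(r)=2^{\lfloor\log_2|r|\rfloor}$ and
$\ulp(r)=2u\cdot\ufp(r)$. A nonzero float $x$ is \emph{odd} or \emph{even}
according to the parity of $x/\ulp(x)$, and $\fpred(x)$ is the largest float
below $x$. Powers of two are even, and consecutive floats have opposite parity.

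A \emph{faithful rounding} of $r$ is either of $\rd(r)$ and $\ru(r)$. For
$r\notin\F$ these are the \emph{neighbors} of $r$, and $\ro(r)$ is the odd
neighbor. We write $\rna$ for round-to-nearest with ties away from zero. The
\emph{non-nearest modes} are $\ro$, $\rz$, $\ru$, and $\rd$. Given a working
mode $\circ$, we put $y\oplus z=\circ(y+z)$ and $y\ominus z=\circ(y-z)$.

\begin{definition}
An \emph{addition program} is a fixed finite sequence of instructions
$v=\circ(\pm y\pm z)$, where $y$ and $z$ are inputs or earlier results. Each
instruction counts as one addition. Sign changes are exact and are not counted.
\end{definition}

The set $\F$ has unbounded exponents. In a bounded format with gradual
underflow, every sum in the subnormal range is exact, so an addition program
runs as it does in $\F$ unless an operation overflows. All of our constructions
therefore apply to such formats in the absence of overflow. Our negative
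results are stated for $\F$.

\subsection{Basic Properties of Floating-Point}

We use the following elementary facts, in which $g$ is an integer power of two.
\begin{itemize}
\item[(F1)] Every $r\in g\Z$ with $|r|\le2^pg$ is a float. Every float of
magnitude at least $2^{p-1}g$ lies in $g\Z$. A faithful rounding of an element
of $g\Z$ lies in $g\Z$.
\item[(F2)] If $f\le r\le f'$ with $f,f'\in\F$, then every faithful rounding of
$r$ lies in $[f,f']$. In particular, the error is less than $g$ when
$|r|\le2^pg$.
\item[(F3)] Distinct floats $y,z$ satisfy $|y-z|\ge u\cdot\max(|y|,|z|)$.
\end{itemize}
Every mode considered here preserves signs and commutes with doubling. The
modes $\rz$ and $\ro$ also commute with negation, while $\ru(-r)=-\rd(-(-r))
=-\rd(r)$.

\subsection{Known Exactness Conditions}

We rely on three published results about $a,b\in\F$.
\begin{itemize}
\item[(E1)] If $|a|\ge|b|$ and $x$ is a faithful rounding of $a+b$, then
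$x-a\in\F$~\cite[Lemma 2]{jz}.
\item[(E2)] If $|a|\ge|b|$ and $a$ is odd, then
$a+b-\ro(a+b)\in\F$~\cite{linnainmaa},~\cite[Lemma 6]{pln}.
\item[(E3)] If $s$ is any float nearest to $a+b$, then
$a+b-s\in\F$~\cite{handbook}.
\end{itemize}

\section{EFTs and Faithful Rounding}\label{sec:faithful}

We first determine what follows from faithfulness alone. When one operand is
tiny, an EFT has no freedom in its output.

\begin{lemma}\label{lem:forced}
Let $p\ge2$ and $a,b,s,t\in\F$. If $0<|b|\le u^2|a|/4$, $s+t=a+b$, and
$|t|\le|s|$, then $s=a$ and $t=b$.
\end{lemma}

\begin{proof}
Let $g=u\cdot\ufp(a)/2$, so that $|b|<ug$. We have
$|s|\ge|a+b|/2\ge\ufp(a)/4$, and hence $s,a\in g\Z$ by (F1). If $s\ne a$, then
$|t|\ge g-|b|\ge g/2$, which gives $t\in ug\Z$. Then $b=t+s-a\in ug\Z$,
contrary to $0<|b|<ug$.
\end{proof}

An EFT must therefore return the smaller operand unchanged, whichever position
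it occupies. This cannot be arranged if the roundings are unrelated to one
another.

\begin{theorem}\label{thm:impossible}
Let $p\ge2$. Consider a fixed sequence of additions, subtractions, and
multiplications by constants, applied to inputs $a,b\in\F$ and to constants,
with outputs $s,t$. There are an input and a choice of a faithful rounding for
each operation such that $s+t\ne a+b$ or $|t|>|s|$. Under stochastic rounding,
this happens with positive probability on some input.
\end{theorem}

\begin{proof}
Stochastic rounding rounds $r\notin\F$ upward with probability
$(r-\rd(r))/(\ru(r)-\rd(r))$ and downward otherwise, using fresh randomness for
each operation. Every outcome is faithful, so it suffices to prove the last
assertion. Given all earlier results, the expected result of an operation is
its exact result. By induction, the expectation $\tau(a,b)$ of $t$ is the value
that the sequence produces in real arithmetic. Thus $\tau$ is an affine
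function of $(a,b)$.

Suppose that failure has probability zero on every input, and let
$\varepsilon=u^2/4$. Lemma~\ref{lem:forced} gives $\tau=\varepsilon$ at
$(1,\varepsilon)$, $(-1,\varepsilon)$, and $(\varepsilon,1)$. These points are
not collinear, so $\tau$ is constant. However, the same lemma gives
$\tau(1,-\varepsilon)=-\varepsilon$.
\end{proof}

Theorem~\ref{thm:impossible} shows that results for arbitrary faithful
roundings, such as \cite[Theorem 2]{pln}, must restrict the operands however
many additions are used. Our EFTs will use the fact that all operations follow
the same mode. Both of them subtract each operand from the rounded sum, and the
next lemma describes the outcome.

\begin{lemma}\label{lem:back}
Let $p\ge2$ and $A,B\in\F$ with $|A|\ge|B|$ and $r=A+B\notin\F$. Let $x$ be a
faithful rounding of $r$, and let $w$ be a faithful rounding of $x-B$. Put
\[
U=\ufp(r),\qquad\gamma=\ulp(r),\qquad\delta=r-x,\qquad\nu=A-w.
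\]
Then
\begin{itemize}
\item[(i)] $|B|<U\le|x|$ and $U/2<|A|<3U$;
\item[(ii)] $x-A\in\F$, $x-w\in\F$, and $|x-w|\le|A|$;
\item[(iii)] $\nu\in\frac\gamma2\Z$, $|\nu|\le2\gamma$, and $\nu\delta\ge0$.
In particular, $\nu\in\F$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry we assume $r>0$, and hence $A>0$. Since $U<r<2U$ and $r\notin\F$,
we have $r\notin\gamma\Z$. One of the operands is thus outside $\gamma\Z$ and
has magnitude below $U$, so $|B|<U$. Together with $r\le2A$, this proves (i).

The first two claims of (ii) follow from (E1) applied to $(A,B)$ and $(x,-B)$.
If $B>0$, then $2B\le r\le2A$, and (F2) gives first $2B\le x\le2A$ and then
$x/2\le w\le x$. If $B<0$, it gives $x\le A$ and $x\le w\le2x$. In both cases
$|x-w|\le A$ and $w\ge U/2$.

As $A$ and $w$ are at least $U/2$, both lie in $\frac\gamma2\Z$. Note that
$x-B=A-\delta$ with $0<|\delta|<\gamma$, and let $\sigma$ be the sign of
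$\delta$. If $A\in\gamma\Z$, let $f$ be whichever of $A-\sigma\gamma$ and
$A-2\sigma\gamma$ lies in $2\gamma\Z$; then $|f|\le3U+2\gamma\le4U$. Otherwise
$A<U$, and we take $f=A-\frac32\sigma\gamma\in\gamma\Z$, for which $|f|\le2U$.
In both cases $f\in\F$ by (F1), and $A-\delta$ lies between $A$ and $f$. By
(F2), so does $w$, which proves (iii).
\end{proof}

\section{An Unconditional EFT for Round-to-Odd}\label{sec:odd}

Condition (E2) asks for an odd operand, which the inputs need not supply.
However, $x=\ro(a+b)$ is odd whenever the sum is inexact. We use $x$ itself as
the anchor for the round-to-odd splitting of~\cite{pln}, and we split
\emph{both} operands. The larger operand passes through unchanged, and the
smaller one loses a representable low part. The program never needs to know
which is which.
\[
\boxed{\begin{aligned}
&\textbf{OddTwoSum}(a,b):\\
&\quad x=a\oplus b\\
&\quad a_1=x\ominus(x\ominus a),\qquad b_1=x\ominus(x\ominus b)\\
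&\quad s=a_1\oplus b_1\\
&\quad a_2=s\ominus b_1,\qquad b_2=s\ominus a_2\\
&\quad t=(a\ominus a_2)\oplus(b\ominus b_2)\\
&\quad\textbf{return } s,t
\end{aligned}}
\]

\begin{theorem}\label{thm:odd}
Let $p\ge2$ and $\circ=\ro$. For all $a,b\in\F$, the 11 additions of OddTwoSum
produce $s,t$ such that
\begin{itemize}
\item[(i)] $s+t=a+b$;
\item[(ii)] $|t|\le6u|a+b|$, and $t=0$ if $a+b\in\F$.
\end{itemize}
In particular, $|t|\le|s|$ when $p\ge4$.
\end{theorem}

\begin{proof}
If $r=a+b\in\F$, every operation is exact and $(s,t)=(r,0)$. Otherwise we
assume $r>0$ by symmetry. Write $\{a,b\}=\{A,B\}$ with $|A|\ge|B|$, and use the
notation of Lemma~\ref{lem:back} with $w=x\ominus B$. The float $x$ is odd, so
$U<x<2U$ and the adjacent floats $x\pm\gamma$ are even.

By Lemma~\ref{lem:back}(ii), the second line maps $A$ to $A$ and $B$ to
$h=x-w$. Hence
\[
s=\ro(A+h)=\ro(x+\nu),\qquad B-h=w-(x-B)=\delta-\nu.
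\]
Since $x$ is odd and $x>|B|$, (E2) gives $B-h\in\F$.
Lemma~\ref{lem:back}(iii) gives $|B-h|<2\gamma$. The numbers $x-2\gamma$ and
$x+3\gamma$ are floats by (F1). Thus $|s-x|\le3\gamma$, and $s-x$ is zero or
has the sign of $\delta$. It follows that
\[
|r-s|<3\gamma\le6ur,
\]
and it remains to prove $t=r-s$.

\step{Case 1: $x+\nu\in\F$.} Here $s=a_1+b_1$, so $a_2=a_1$ and $b_2=b_1$. The
two differences in the last line are $0$ and $B-h\in\F$. Therefore
$t=B-h=r-s$.

\smallskip
In the other two cases $A+h\notin\F$, so $h\ne0$. This forces $|B|\ge\gamma$,
because every real strictly between $x-\gamma$ and $x+\gamma$ rounds to $x$.
Let $w'=s\ominus h$. As $|h|\le A$, Lemma~\ref{lem:back} applies to $(A,h)$ and
shows that $s-A$, $s-w'$, and $A-w'$ are floats. If $b=A$, then $a_2=s-A$,
$b_2=A$, and $t=\ro(r-s)$. If $a=A$, then $a_2=w'$, $b_2=s-w'$, and
$t=\ro\bigl((A-w')+\ro(B-s+w')\bigr)$. For both orders it is enough to show
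\begin{equation}\label{eq:goal}
r-s\in\F\qquad\text{and}\qquad B-s+w'\in\F.
\end{equation}

\step{Case 2: $x+\nu\notin\F$ and $s=x$.} Then $w'=\ro(x-h)=w$, and the second
number in \eqref{eq:goal} is $B-h\in\F$. The first is $\delta$. Both operands
have magnitude at least $\gamma$, so $\delta\in2u\gamma\Z$. Since
$|\delta|<\gamma$, (F1) gives $\delta\in\F$.

\step{Case 3: $x+\nu\notin\F$ and $s\ne x$.} Then $|\nu|>\gamma$. We claim that
$|B|>2\gamma$.

If $\nu>\gamma$, then $w<A-\gamma<A-\delta$, so $A-\gamma\notin\F$ by (F2).
Subtracting $\gamma$ from a float in $(U/2,2U]$ yields a float by (F1). Hence
$A\ge2U+2\gamma$ and $|B|=A-r>2\gamma$.

If $\nu<-\gamma$, then $\nu=-\frac32\gamma$, because $x-2\gamma\in\F$. The
number $x+\nu$ is a positive multiple of $\gamma/2$ outside $\F$, so it exceeds
$U$. As $x$ is odd, $x\ge U+3\gamma$. The floats $A$ and $w=A+\frac32\gamma$
are not both in $\gamma\Z$, so $A<U$. Hence $B=x+\delta-A>2\gamma$.

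By the claim and (F1), both operands and all values computed from them lie in
$4u\gamma\Z$. It therefore suffices to bound the two numbers in
\eqref{eq:goal} by $4\gamma$. We already have $|r-s|<3\gamma$. Since
$|x+\nu|\le4U$, (F2) gives $|s-(A+h)|<2\gamma$, and so
$|s-h|<3U+2\gamma\le4U$. Applying (F2) once more,
\[
|B-s+w'|\le|B-h|+|w'-(s-h)|<2\gamma+2\gamma.\qedhere
\]
\end{proof}

For example, let $a=2^p$ and $b=2^{-p}$. Then $x=2^p+2$, and the error
$2^{-p}-2$ is not a float, so FastTwoSum and TwoSum both fail. OddTwoSum finds
$x\ominus b=x$, hence $b_1=0$, and returns $(2^p,2^{-p})$. It returns the same
pair when the operands are exchanged.

\section{An Unconditional EFT for Directed Rounding}\label{sec:dir}

Under a directed mode, no float absorbs small perturbations of both signs, so
we need a different idea. On a uniform grid, adding \emph{twice} the error to a
rounded-down sum and rounding down again gives a nearest grid point. This is
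Hermite's identity
$\lfloor2y\rfloor-\lfloor y\rfloor=\lfloor y+\frac12\rfloor$.

Two difficulties arise. First, the error estimate of TwoSum can be rounded onto
the midpoint between two floats. We handle this by adding the estimates for the
two operand orders, one of which always stays on the correct side. Second, the
grid is not uniform at powers of two. The last two lines below correct the one
overshoot that this can cause. Given $x=a\oplus b$, we write
\[
\Err(a,b)=(a\ominus a')\oplus\bigl(b\ominus(x\ominus a')\bigr),
\qquad\text{where } a'=x\ominus b,
\]
for the estimate of TwoSum, which costs five additions.
\[
\boxed{\begin{aligned}
&\textbf{NearAdd}(a,b):\\
&\quad x=a\oplus b\\
&\quad v=\Err(a,b)\oplus\Err(b,a)\\
&\quad c=(x\oplus v)\ominus x\\
&\quad d=\bigl(x\ominus(x\ominus c)\bigr)\ominus c\\
&\quad\textbf{return } (x\oplus d)\oplus(c\ominus d)
\end{aligned}}
\qquad
\boxed{\begin{aligned}
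&\textbf{DirectedTwoSum}(a,b):\\
&\quad s=\NearAdd(a,b)\\
&\quad a'=\NearAdd(s,-b)\\
&\quad b'=s\ominus a'\\
&\quad t=(a\ominus a')\oplus(b\ominus b')\\
&\quad\textbf{return } s,t
\end{aligned}}
\]

\begin{lemma}\label{lem:near}
Let $p\ge3$ and $\circ\in\{\rz,\ru,\rd\}$. For all $a,b\in\F$, the 20 additions
of NearAdd return a float nearest to $a+b$. Under $\rz$, the result equals
$x\oplus v$, which takes 13 additions.
\end{lemma}

\begin{proof}
If $r=a+b\in\F$, then $v=c=d=0$ and the result is $r$. Otherwise we use the
notation of Lemma~\ref{lem:back} with $w=x\ominus B$. Negating the inputs and
exchanging $\ru$ with $\rd$ negates every value, so we assume $\delta>0$. Then
either $\circ=\rd$, or $\circ=\rz$ and $r>0$. In both cases, $\circ$ rounds
downward every number that is positive or has the sign of $r$.

Choose $j\in\{0,1\}$ with $j\gamma/2\le\delta<(j+1)\gamma/2$. Then $x+j\gamma$
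is a float nearest to $r$. Lemma~\ref{lem:back} gives
\[
\Err(B,A)=\rd(\delta),\qquad
\Err(A,B)=\circ\bigl(\nu+\circ(\delta-\nu)\bigr).
\]
The first value lies in $[j\gamma/2,(j+1)\gamma/2)$. Since
$\nu\in\frac\gamma2\{0,1,2,3,4\}$, the numbers $j\gamma/2-\nu$ and
$(j+1)\gamma/2-\nu$ are floats. Two applications of (F2) place the second value
in $[j\gamma/2,(j+1)\gamma/2]$. The sum of the two values is rounded downward,
so
\[
j\gamma\le v<(j+1)\gamma.
\]
If $j=0$, then $x\oplus v=x$ and $c=d=0$, and the result is $x$.

Let $j=1$. The spacing of $\F$ just above $x+\gamma$ is at least $\gamma$,
unless $x+\gamma=-U$, where it is $\gamma/2$. This leaves two cases. Only the
first occurs under $\rz$, because there $x>0$.

\step{Case 1: $x\oplus v=x+\gamma$.} Then $c=\gamma$. We have
$x\ominus c=x-\gamma$, except when $x=-2U$, where $x\ominus c=x-2\gamma$. Thus
$d\in\{0,\gamma\}$. The last line is exact and yields $x+\gamma$.

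\step{Case 2: $x=-U-\gamma$ and $x\oplus v=x+\frac32\gamma$.} Then
$c=\frac32\gamma$. As $p\ge3$, we have $U\ge4\gamma$, so
$x-c=-U-\frac52\gamma$ rounds down to $x-2\gamma$. Hence $d=\gamma/2$,
$x\oplus d=x$, and $c\ominus d=\gamma$. The result is again $x+\gamma$.
\end{proof}

\begin{theorem}\label{thm:dir}
Let $p\ge3$ and $\circ\in\{\rz,\ru,\rd\}$. For all $a,b\in\F$, the 44 additions
of DirectedTwoSum produce $s,t$ such that
\begin{itemize}
\item[(i)] $s+t=a+b$;
\item[(ii)] $s$ is a float nearest to $a+b$.
\end{itemize}
Under $\rz$, 30 additions suffice.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:near} gives (ii) and the counts. If $a+b\in\F$, then $a'=a$,
$b'=b$, and $t=0$. Otherwise $\delta=a+b-s\in\F$ by (E3). If $|b|\ge|a|$, then
(E1) gives $a'=s-b$ and $b'=b$, so $t=\delta$. If $|a|>|b|$, we apply
Lemma~\ref{lem:back} with $x=s$ and $w=a'$. It shows that $b'=s-a'$ and
$a-a'\in\F$. Moreover, $b-b'=a'-(s-b)\in\F$ by (E3). Both differences in the
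last line are thus exact, and their sum is $\delta\in\F$.
\end{proof}

A library routine may not know the mode of its caller~\cite{multiround}. Two
multiplications remove the need to know it.

\begin{corollary}
Let $p\ge3$. One branch-free sequence of 47 additions and two multiplications,
using the constants $\frac14$ and $C=3\cdot2^{p-2}$, satisfies (i) and (ii) of
Theorem~\ref{thm:dir} under each of $\rne$, $\rna$, $\rz$, $\ru$, and $\rd$,
provided that the mode does not change during the run.
\end{corollary}

\begin{proof}
Since $\ulp(C)=1$, the value
$\kappa=(C\oplus\frac14)\ominus(C\ominus\frac14)$ is $1$ under the directed
modes and $0$ under round-to-nearest. Replace $v$ by $\kappa v$ in both calls
of NearAdd. If $\kappa=1$, nothing changes. If $\kappa=0$, NearAdd returns $x$,
which is then a nearest float, and the proof of Theorem~\ref{thm:dir} applies.
\end{proof}

\section{Comparisons from Additions}\label{sec:branch}

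So far we have cancelled the effect of tiny operands. We now use that effect to
test signs.

\begin{definition}
A \emph{selection program} is an addition program that may also contain
instructions $v=[c>0]\,y$. Such an instruction returns $y$ if $c>0$ and $0$
otherwise, where $c$ and $y$ are inputs or earlier results, possibly negated.
\end{definition}

The expression $[c>0]y\oplus(y'\ominus[c>0]y')$ chooses between $y$ and $y'$,
and the sign of $y\ominus z$ compares $y$ with $z$. Selection programs thus
express loop-free code made of additions, comparisons, and conditional
assignments. The next lemma provides the tools for removing selections. We put
$K=2^{p+2}=4/u$. Products such as $Ky$ and $2^{p-1}y$ stand for $O(p)$ exact
doublings.

\begin{lemma}\label{lem:tools}
Let $p\ge3$, let $\circ$ be a non-nearest mode, and let $y,z\in\F$.
\begin{itemize}
\item[(i)] If $0<|y|<u|z|$, then $z\oplus y$ depends only on $z$ and the sign
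of $y$.
\item[(ii)] $\Gate(z,y)=(z\oplus2y)\ominus(z\oplus y)$ equals $y$ if $z=0$, and
equals $0$ if $|z|\ge K|y|$.
\item[(iii)] With $w=K(y\oplus z)$, the value $\Bound(y,z)=w\oplus\Gate(Kw,y)$
has magnitude at least $\max(|y|,|z|)$.
\item[(iv)] If $y>0$, $g=\ufp(y)$, and $Y=2^{p-1}y$, then
$\Short(y)=Y\ominus(Y\ominus y)$ lies in $\{g,\frac32g,2g\}$. It is even, and
it equals $g$ if $y=g$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By (F3), $z+y$ lies strictly between $z$ and an adjacent float. Every
non-nearest mode is constant on such an interval.

(ii) The first claim is immediate, and the second follows from (i).

(iii) If $y+z=0$, the result is $y$. Otherwise (F3) and (F2) give
$|w|\ge4\max(|y|,|z|)$, and the result is $w$.

(iv) The number $Y-y$ lies between the floats $Y-2g$ and $Y-g$. These are at
least $2^{p-2}g$, so every float between them lies in $\frac g2\Z$. The three
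possible results have at most two significant bits, and $p\ge3$.
\end{proof}

\begin{theorem}\label{thm:branch}
Let $p\ge3$, let $\circ$ be a non-nearest mode, and let $f:\F^n\to\F$ be
computed under $\circ$ by a selection program of $L$ instructions. If either
condition
\begin{itemize}
\item[(i)] $\circ\in\{\ru,\rd\}$
\item[(ii)] $\circ\in\{\rz,\ro\}$ and $f(-\mathbf x)=-f(\mathbf x)$ for all
$\mathbf x\in\F^n$
\end{itemize}
holds, then $f$ is computed under $\circ$ by an addition program of
$O(p(L+n))$ additions. If neither holds, then no addition program computes $f$
under $\circ$.
\end{theorem}

\begin{proof}
Under $\rz$ and $\ro$, negating the inputs of an addition program negates its
output. This proves the last assertion. Since $\rd(y+z)=-\ru(-y-z)$, each of
$\ru$ and $\rd$ can perform the additions of the other. We may thus build our
replacement for a selection under $\rd$, $\rz$, or $\ro$.

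\step{Step 1: a reference value.} Given $\rho,c,y\in\F$, compute
$W=\Bound(\rho,\Bound(c,y))$. If $W=0$, then $\rho=c=y=0$ and every value below
is $0$, as required. Suppose $W\ne0$. Under $\rz$ and $\ro$, let
$V=2\Short(W)$. By Lemma~\ref{lem:tools}(iv) and symmetry, $V$ is even and
$|V|\ge|W|$. Under $\rd$, let $Y=KW$ and
\[
V=\bigl(Y\ominus(Y\oplus W)\bigr)\oplus\bigl(Y\ominus(Y\ominus W)\bigr).
\]
One of $Y\pm W$ rounds to $Y$ and the other to $\fpred(Y)$. Hence
$V=Y-\fpred(Y)\ge u|Y|\ge|W|$. In all three modes $|V|\ge\max(|\rho|,|c|,|y|)$,
and under $\rd$ we also have $V>0$.

\step{Step 2: a sign test.} Let $Z=KV$ and define
\[
H(c,y)=\Gate(Kz,y),\qquad\text{where } z=(Z\ominus c)\ominus(Z\ominus V).
\]
Suppose $V>0$. Then $Z\ominus V=\fpred(Z)$ in all three modes; under $\ro$ this
holds because $Z$ is even. If $c>0$, then also $Z\ominus c=\fpred(Z)$, so
$z=0$. If $c\le0$, then $Z\ominus c\ge Z$, so $z\ge uZ\ge|y|$. By
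Lemma~\ref{lem:tools}(ii), $H(c,y)$ is $y$ if $cV>0$ and $0$ otherwise. The
case $V<0$ arises only under $\rz$ and $\ro$, where the same statement follows
by negation. Using the same $V$ in all four calls, the value
\[
\Sel(\rho,c,y)=H\bigl(\rho,H(c,y)\bigr)\oplus H\bigl(-\rho,H(-c,y)\bigr)
\]
is therefore $y$ if $\rho c>0$ and $0$ otherwise. Steps 1 and 2 take $O(p)$
additions.

\step{Step 3: the simulation.} Under $\rd$ we take $\rho=c$ in Step 1. Then
$H(c,y)=[c>0]y$, and we are done. Under $\rz$ and $\ro$, start from $\rho=x_1$
and, for $i=2,\dots,n$, replace $\rho$ by
$\rho\oplus(x_i\ominus\Sel(\rho,\rho,x_i))$. The final $\rho$ is the first
nonzero input, if there is one. Now replace each selection $[c>0]y$ by
$\Sel(\rho,c,y)$. The resulting addition program agrees with $f$ whenever
$\rho>0$. Both the program and $f$ commute with negation, so they agree on all
inputs.
\end{proof}

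Theorem~\ref{thm:branch} fails under round-to-nearest. Fix an addition program
and run it on $(1,\varepsilon)$ with $|\varepsilon|$ sufficiently small. By
induction, each value that is nonzero on $(1,0)$ is unchanged, and every other
value is $O(\varepsilon)$. The program therefore cannot compute the function
that equals $a$ for $ab>0$ and $0$ otherwise.

\section{Applications to Correctly Rounded Summation}\label{sec:sum}

\subsection{The Number of Additions for a Fixed Precision}

\begin{theorem}\label{thm:sum}
Let $p\ge3$ and $n\ge2$, and let $\circ$ be a non-nearest mode. Let the target
rounding $\diamond$ be $\rne$, $\rna$, $\rz$, or $\ro$. If
$\circ\in\{\ru,\rd\}$, it may also be $\ru$ or $\rd$. Then
\begin{itemize}
\item[(i)] some addition program of $O(p^3n\log(pn))$ additions under $\circ$
returns $\diamond(x_1+\dots+x_n)$ for all $\mathbf x\in\F^n$;
\item[(ii)] every such program has at least
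$\frac12\log_2(\lfloor n/2\rfloor!)$ additions.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
By Theorem~\ref{thm:branch}, it suffices to give a selection program of
$O(p^2n\log(pn))$ instructions. As before, we may assume
$\circ\in\{\rd,\rz,\ro\}$. Call a number a \emph{bit} if it is $0$ or $\pm2^k$
for an integer $k$.

\step{Step 1: splitting the inputs into bits.} For $y>0$ with $g=\ufp(y)$,
compute $v=\Short(y)$, $Y=2^{p-1}v$, and $h=(Y\oplus v)\ominus Y$. If $v$ is a
power of two, then $h=v$. If $v=\frac32g$, then $Y$ is even and $\ulp(Y)=g$, so
$Y\oplus v=Y+g$ in all three modes. Thus $h\in\{g,2g\}$, with $h=g$ if $y=g$.
The remainder $y-h$ is a multiple of $\ulp(y)$ of magnitude less than $g$, so
it is computed exactly. We repeat on the remainder, handling signs and zeros by
selections. After $p$ rounds the remainder is a multiple of $\ulp(y)$ of
magnitude less than $\ulp(y)$, so it is zero. In $O(p^2n)$ instructions we
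obtain $pn$ bits whose sum is $S=x_1+\dots+x_n$.

\step{Step 2: estimating a sum of bits.} Given $N$ bits with sum $T$, we
compute a bit $h_1$ such that either $h_1=T=0$, or $h_1\ne0$ and
$\frac14<T/h_1<4$. This determines the sign of $T$.

First sort the bits by nonincreasing magnitude, using a sorting network of
$O(N\log N)$ comparators~\cite{aks}. Then feed them in this order to a stack of
capacity $D=\lceil\log_2N\rceil+3$. Zeros are skipped. If the stack is full
when a bit arrives, that bit and all later ones are left unconsumed. Otherwise
the bit is pushed. As long as the top two entries have a sum that is a bit,
they are replaced by that sum, which is dropped if it is zero.

After each such update, the stack holds nonzero bits $h_1,\dots,h_m$, from
bottom to top, with the following properties. Their sum is that of the consumed
bits, no unconsumed bit exceeds $|h_m|$ in magnitude, and
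\begin{equation}\label{eq:stack}
|h_{i+1}|<|h_i|\quad\text{and}\quad h_i\ne-2h_{i+1}\qquad(1\le i<m).
\end{equation}
To verify this, let $c$ be the top entry during an update and $e$ the entry
below it. Just after the push, $|c|\le|e|$. Given this inequality, $e+c$ is a
bit exactly when $e\in\{c,-c,-2c\}$. A nonzero merged entry has magnitude
between $|c|$ and $2|e|$, so the inequality persists for the next pair. When
merging stops, the top pair satisfies \eqref{eq:stack}, and the pairs below it
are unchanged.

If the final stack is empty, then $T=0$ and we return $0$. Otherwise we return
$h_1$. When $m\ge2$, the tail $h_2+\dots+h_m$ has the sign of $h_2$ and
magnitude less than $2|h_2|$. By \eqref{eq:stack}, either $h_2=h_1/2$ or
$|h_2|\le|h_1|/4$. Hence $\frac12<(h_1+\dots+h_m)/h_1<2$. Nonzero bits remain
unconsumed only if $m=D$, and their total magnitude is then at most
$N2^{1-D}|h_1|\le|h_1|/4$. This proves the estimate.

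We store the stack in $D$ variables padded with zeros. A push fills the first
zero slot. Only the top pair can ever merge, so one pass over the adjacent
pairs, from the last to the first, performs all merges. An update thus takes
$O(D)$ instructions, and the whole step takes $O(N\log N)$.

\step{Step 3: rounding.} Apply Step 2 to the bits of Step 1, obtaining $h_1$.
If $h_1=0$, the result is $0$. Otherwise we record the sign and negate all bits
if necessary, so that $S>0$ and $h_1>0$. Let $\mu$ be the least magnitude of a
nonzero bit, so $S\in\mu\Z$. A power of two $g>\mu$ can be halved: for
$Z=2^{p-1}g$ we have $Z\ominus\mu=\fpred(Z)$, and so
$Z\ominus(Z\ominus\mu)=g/2$.

Let $g_0=2h_1$. Let $g_{i+1}=g_i/2$ if $g_i>\mu$, and $g_{i+1}=0$ otherwise.
For $i=0,\dots,p+3$, use Step 2 to set
\[
d_i=\begin{cases}
g_i&\text{if } S-d_0-\dots-d_{i-1}-g_i\ge0,\\
0&\text{otherwise.}
\end{cases}
\]
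Since $S<2g_0$ and $S\in\mu\Z$, the value $d_i$ is the term of weight
$2^{-i}g_0$ in the binary expansion of $S$. Since $S>g_0/8$, the first nonzero
term has an index $j\le3$. Thus $\rd(S)=d_j+\dots+d_{j+p-1}$, and these
additions are exact. If $S\notin\F$, then $\ulp(S)>\mu$, so
$\ru(S)=\rd(S)+g_{j+p-1}$. One more use of Step 2 decides whether
$S=d_0+\dots+d_{j+p}$. Each target rounding chooses between $\rd(S)$ and
$\ru(S)$ on the basis of this answer, the terms $d_{j+p-1}$ and $d_{j+p}$, and
the recorded sign. We make that choice and restore the sign. In total we use
Step 2 $O(p)$ times, each time on $O(pn)$ bits.
\end{proof}

\begin{proof}[Proof of (ii)]
Let the program have $L$ additions, let $m=\lfloor n/2\rfloor$, and let
$\Lambda>2^{L+1}u^{-L-1}$ be a power of two. For a permutation $\pi$ of
$\{1,\dots,m\}$, take $x_i=\Lambda^i$ and $x_{m+i}=-\Lambda^{\pi(i)}$ for
$i\le m$, and set any remaining input to zero. The output is $0$.

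By (F2) and (F3), the magnitude of a nonzero result is between $u$ and $2$
times that of its larger operand. Every nonzero value therefore has magnitude
in $[u^L\Lambda^i,2^L\Lambda^i]$ for a unique $i$, which we call its
\emph{level}, and a nonzero result has the level of its larger operand. If $z$
has a lower level than $y$, then $2|z|<u|y|$.

Form an undirected graph $G_\pi$ on the inputs and instructions by joining each
instruction to its nonzero operands of highest level. Assign that level to the
instruction even if its result is zero. All vertices of a component then have
the same level.

We claim that $x_i$ is connected to the input $-\Lambda^i$. Otherwise the
component $C$ of $x_i$ contains no other input. Replace $x_i$ by $2x_i$. We
show by induction that every value in $C$ is doubled and every other value is
unchanged. This is clear for an instruction that is joined to all of its
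nonzero operands. Any other instruction has the form $\circ(y+z)$, where it is
joined to $y$ and $z\ne0$ has a lower level. If it lies in $C$, then $z$ does
not, and Lemma~\ref{lem:tools}(i) gives
$\circ(2y+z)=\circ(2y+2z)=2\circ(y+z)$. If it lies outside $C$, then $y$ is
unchanged, and $\circ(y+2z)=\circ(y+z)$ by the same lemma. The output thus
remains $0$ although the sum is now $\Lambda^i$, a contradiction.

By the claim, $G_\pi$ determines $\pi$. Each instruction is joined to one of at
most four subsets of its operands, so $4^L\ge m!$.
\end{proof}

The pairs of modes omitted from Theorem~\ref{thm:sum} have
$\circ\in\{\rz,\ro\}$ and $\diamond\in\{\ru,\rd\}$. For them no addition
program exists, because the target does not commute with negation.

\subsection{Programs That Do Not Depend on the Precision}

The programs of Theorem~\ref{thm:sum} grow with $p$. Our EFTs give a second
construction that does not. Throughout this subsection, \emph{the EFT} means
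OddTwoSum under $\ro$ and DirectedTwoSum under a directed mode. A \emph{sweep}
of a list $y_1,\dots,y_m$ starts from $\sigma_1=y_1$, applies the EFT to
$(\sigma_{i-1},y_i)$ to obtain $(\sigma_i,t_i)$ for $i=2,\dots,m$, and returns
$t_2,\dots,t_m,\sigma_m$. This is the VecSum pattern of~\cite{oro}, and it
preserves the exact sum.

\begin{lemma}\label{lem:expand}
Let $\circ$ be a non-nearest mode and $n\ge1$. There is an addition program of
$O(n^3)$ additions, independent of $p$, with the following property. If
$p\ge2\log_2n+14$, it maps every $\mathbf x\in\F^n$ to $z_1,\dots,z_n$ whose
tails $S_i=z_i+\dots+z_n$ satisfy $S_1=x_1+\dots+x_n$ and
$|S_{i+1}|\le|S_i|/256$ for $i<n$.
\end{lemma}

\begin{proof}
Let $\theta=\sqrt u\le1/(128n)$. Consider a list of at most $n$ floats with sum
$S$, and let $M$ be the sum of their magnitudes. During a sweep,
$|\sigma_{i-1}+y_i|\le(1+6u)^nM\le2M$. The value $M'$ of $M$ after the sweep
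therefore satisfies
\begin{equation}\label{eq:sweep}
\sum_i|t_i|\le12nuM\le\theta M/8,\qquad
M'\le|S|+2\sum_i|t_i|\le|S|+\theta M/4.
\end{equation}
We claim that $M\le2|S|$ after $7n$ sweeps. By \eqref{eq:sweep}, this
inequality persists once it holds, and it holds after any sweep with
$M'>\theta M/2$. We may thus assume $M'\le\theta M/2$ for each of these sweeps.

Let $m_1\ge\dots\ge m_k>0$ be the nonzero magnitudes in the initial list, and
let $m_{k+1}=0$. We show by induction that $M\le\theta^{-5}m_{i+1}$ after $7i$
sweeps. For $i=k$ this gives $M=0$ and proves the claim. For $i=0$ it follows
from $M\le nm_1$. Let $1\le i\le k$ and $g=\ulp(m_i)$. Seven sweeps after the
bound for $i-1$, we have $M<\theta^2m_i=um_i<g$.

\step{Case 1: $nm_{i+1}>u^2g/8$.} Then
$M<g<8nu^{-2}m_{i+1}\le\theta^{-5}m_{i+1}$.

\step{Case 2: $nm_{i+1}\le u^2g/8$.} Call an entry \emph{small} if it is not in
$g\Z$. Initially the small entries have total magnitude at most $nm_{i+1}$.
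Consider one application of the EFT while this total is at most
$2nm_{i+1}\le u^2g/4$. Two multiples of $g$ yield two multiples of $g$ by (F1).
A small entry and a multiple of $g$ yield the same two numbers, by
Lemma~\ref{lem:forced} or because the multiple is zero. Two small entries yield
two entries whose total magnitude is larger by a factor of at most $1+12u$.
There are at most $7n^2$ applications, and $(1+12u)^{7n^2}<2$. Hence the total
stays at most $2nm_{i+1}$ throughout. Since now $M<g$, every nonzero entry is
small, and $M\le2nm_{i+1}\le\theta^{-5}m_{i+1}$.

\smallskip
By the claim and \eqref{eq:sweep}, sweep number $7n+1$ has
$\sum_i|t_i|\le\theta|S|/4\le|S|/256$. We output its last entry as $z_1$ and
repeat the procedure on the remaining entries. Each $z_i$ costs $O(n^2)$
additions.
\end{proof}

\begin{theorem}\label{thm:uniform}
Let $\circ$ be a non-nearest mode and $n\ge2$. One addition program of $O(n^3)$
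additions returns $\circ(x_1+\dots+x_n)$ for every precision
$p\ge2\log_2(n+1)+14$ and all $\mathbf x\in\F^n$. The same program serves
$\rz$, $\ru$, and $\rd$.
\end{theorem}

\begin{proof}
Compute $z_1,\dots,z_n$ by Lemma~\ref{lem:expand} and let $y_n=z_n$. We use the
following observation. If $S_{i+1}\notin\F$ and $g=\ulp(S_{i+1})$, then
$\ulp(S_i)\ge4g$, and $z_i$, $\rd(S_i)$, and $\ru(S_i)$ all lie in $4g\Z$.
Moreover $S_i\notin g\Z$, so $S_i\notin\F$.

\step{Case 1: $\circ=\ro$.} Let $y_i=z_i\oplus y_{i+1}$ for $i=n-1,\dots,1$.
Following Boldo and Melquiond~\cite{bm}, we show by induction that
$y_i=\ro(S_i)$. This is immediate if $S_{i+1}\in\F$. Otherwise $z_i+y_{i+1}$ is
an odd multiple of $g$ at distance less than $g$ from $S_i$. It thus lies
strictly between the neighbors of $S_i$ and has the same rounding. We return
$y_1$.

\step{Case 2: $\circ$ is directed.} Let $y_i=\NearAdd(z_i,y_{i+1})$. We show by
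induction that $y_i$ is a faithful rounding of $S_i$, with error at most
$\frac34\ulp(S_i)$ when $S_i\notin\F$. This is again immediate if
$S_{i+1}\in\F$. Otherwise $z_i+y_{i+1}$ is a multiple of $g$ at distance less
than $g$ from $S_i$, so it lies in $[\rd(S_i),\ru(S_i)]$. Hence $y_i$ is
faithful, and its error is at most $\frac12\ulp(S_i)+g\le\frac34\ulp(S_i)$.

Now run the same procedure on the $n+1$ numbers $x_1,\dots,x_n,-y_1$, which
gives a faithful rounding $y'$ of $S_1-y_1$, and return $y_1\oplus y'$. If
$S_1\in\F$, then $y_1=S_1$ and $y'=0$. Otherwise $y'$ is nonzero, has the sign
of $S_1-y_1$, and satisfies $|y'|\le\frac34\ulp(S_1)$ by (F2). Then $y_1+y'$
lies strictly between the neighbors of $S_1$, so $y_1\oplus y'=\circ(S_1)$.
\end{proof}

For example, one fixed sequence of additions computes $\ro(a+b+c)$ in every
precision $p\ge18$. Barring overflow, this includes binary32, binary64, and
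binary128.

\section{Related Work}

Linnainmaa~\cite{linnainmaa}, Jeannerod and Zimmermann~\cite{jz}, and Park,
Lim, and Nagarakatte~\cite{pln} give conditions on the exponents, signs, or
parities of the operands under which FastTwoSum is exact outside
round-to-nearest. OddTwoSum builds directly on the parity condition
of~\cite{linnainmaa,pln} and on the odd splitting constant of~\cite{pln}. It
differs by taking the anchor from the computed sum and by treating the operands
symmetrically. Boldo, Graillat, and Muller~\cite{bgm} show that TwoSum returns
a close approximation of the error under arbitrary faithful roundings.
Theorem~\ref{thm:impossible} shows that no longer sequence of additions is
exact in that setting. Its proof uses the known fact that stochastically
rounded sums are unbiased~\cite{chm}.

The closest earlier unconditional EFT is that of Priest~\cite{priest}, which is
valid in any faithful arithmetic. It orders the operands by a comparison, tests
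whether the computed error is exact, and returns the operands themselves if it
is not. The idea of giving up $s=a\oplus b$ is thus his.
Theorems~\ref{thm:odd} and~\ref{thm:dir} dispense with both tests once the mode
is fixed. Park, Kim, and Nagarakatte~\cite{multiround} emulate $\rz$ addition
in any standard mode by means of comparisons and bit manipulation.

Boldo and Melquiond~\cite{bm} use $\ro$ together with round-to-nearest EFTs to
round three-term sums correctly, and they sum well-separated terms by iterated
$\ro$ additions. Besides their impossibility theorem, Kornerup et
al.~\cite{kllm} give branch-free three-term algorithms that combine several
rounding modes. Graillat, Muller, and Ogita~\cite{gmo} round four-term sums
correctly under $\rne$ with a few tests. Most recently, Park, Chang, Lim, and
Nagarakatte~\cite{odddot} obtain correctly rounded sums and dot products in
$\ro$ arithmetic. Their formally verified algorithms have data-dependent loops
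and parity tests, and their primitives include multiplication, fused
multiply-add, predecessor, and successor. They are designed for speed, whereas
Theorems~\ref{thm:sum} and~\ref{thm:uniform} establish that a fixed sequence of
additions in a single mode is enough.

Networks of round-to-nearest TwoSum operations are studied by Zhang and
Aiken~\cite{zhang}. The estimate \eqref{eq:sweep} follows the analysis of
Ogita, Rump, and Oishi~\cite{oro}, and our extraction of a leading bit adapts
the NextPowerTwo technique of Rump, Ogita, and Oishi~\cite{roo}. Goodrich and
Eldawy~\cite{ge} use sorting for accurate parallel summation. They also use
widely separated inputs to prove an $\Omega(n\log n)$ bound in a different
model of computation.

\section{Conclusion and Future Work}

This paper shows that, in binary arithmetic without overflow, round-to-odd and
the directed modes admit EFTs that hold for all operands and consist of a fixed
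number of additions. Consistency of the mode is essential, since no such EFT
exists under arbitrary faithful rounding. Up to sign symmetry, additions in
these modes can also simulate comparisons. With unbounded exponents they
therefore compute correctly rounded sums, which $\rne$ additions cannot do.

We do not claim that the counts 11, 30, and 44 are minimal, and we have not
implemented or mechanically verified the programs. Finding the shortest EFT for
each mode, as was done for round-to-nearest in~\cite{kllm}, is a natural next
step. The constructions of Theorems~\ref{thm:branch} and~\ref{thm:sum} have
large constants and scale intermediate values by factors $2^{O(p)}$, so they
need room in the exponent range. It remains open whether $O(n\log n)$ additions
suffice for correct rounding with a constant that is independent of $p$.

\end{document}
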